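\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{A polynomial-time approximation scheme for the\\
logarithmic Sobolev constant of a finite Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logarithmic Sobolev constant of a finite Markov chain controls its mixing
time, but it is defined by a nonconvex optimization problem. Faust and Fawzi
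gave a hierarchy of semidefinite programs that converges to this constant, with
no bound on the rate. We construct a different hierarchy, whose $d$th level has
relative error at most $1/d$ for every irreducible chain. For a chain on $n$
states the program has size $n^{O(d^6)}$ and is generated by a randomized
procedure, so the constant has a randomized polynomial-time approximation
scheme. A deterministic version of size $n^{O(d^9\log n)}$ gives guaranteed
lower bounds of the same accuracy. Finally, we show that the earlier hierarchy
needs level $n^{1/8-o(1)}$ to come within any constant factor on the hypercube
with $n$ vertices.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $K$ be an irreducible Markov kernel on $\cX=\{1,\dots,n\}$, $n\ge2$, with
stationary distribution $\pi$, and put $\pi_*=\min_i\pi_i$. We do not assume
that $K$ is reversible. Its Dirichlet form is
\[
\cE(x,x)=\frac12\sum_{i,j}\pi_iK_{ij}(x_i-x_j)^2,\qquad x\in\R^n .
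\]

\paragraph{The logarithmic Sobolev constant}
Write $\|x\|_\pi^2=\sum_i\pi_ix_i^2$ and
$\Ent_\pi[x^2]=\sum_i\pi_ix_i^2\log(x_i^2/\|x\|_\pi^2)$. The
\emph{logarithmic Sobolev constant} of $K$ is the largest $\alpha$ for which
\begin{equation}\label{eq:lsi}
\cE(x,x)\ge\alpha\Ent_\pi[x^2]\qquad\forall\,x\in\R^n .
\end{equation}
The continuous-time chain mixes in time
$O(\alpha^{-1}(1+\log\log\pi_*^{-1}))$ \cite{DSC}.

\paragraph{Poincar\'e inequality}
Replacing $\Ent_\pi[x^2]$ by $\Var_\pi[x]$ in \eqref{eq:lsi} defines the
spectral gap $\lambda$. This is an eigenvalue, so it is easy to compute.
However, it determines $\alpha$ only up to a logarithmic factor \cite{DSC}:
\begin{equation}\label{eq:gap}
\frac{\lambda}{2+\log\pi_*^{-1}}\le\alpha\le\frac\lambda2 .
\end{equation}

\subsection{Contributions}

Faust and Fawzi \cite[Theorem 1.1]{FF} constructed lower bounds on $\alpha$,
computed by sum-of-squares programs of size $O(n^{2d})$, which converge to
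$\alpha$ as $d\to\infty$ for each fixed chain. Their theorem does not say what
level is needed for a given accuracy, and they raise the question of a rate in
\cite[Remark 1]{FF}. Our main result is a hierarchy whose levels also have
polynomial size, and whose accuracy does not depend on the chain. All implied
constants in this paper are absolute.

\begin{thm}[see detailed version in Theorem \ref{thm:main}]\label{thm:intro}
Let $K$ be an irreducible Markov kernel on $n$ states with logarithmic Sobolev
constant $\alpha$, and let $d\ge2$ be an integer. A number $\alpha_d$ with
\[
(1-1/d)\,\alpha\le\alpha_d\le\alpha
\]
can be computed by either of the following:
\begin{enumerate}[(i)]
\item a semidefinite program of size $n^{O(d^6)}$, generated by a randomized
procedure which succeeds with probability at least $1-e^{-n}$;
\item a semidefinite program of size $n^{O(d^9\log n)}$, generated
deterministically.
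\end{enumerate}
If $K$ is rational, each program can be generated, and solved to relative
error $1/d$, in time at most the stated bound times a polynomial in the bit
length of $K$.
\end{thm}

Thus $\alpha$ can be approximated within a factor $1+\epsilon$ in randomized
polynomial time for every fixed $\epsilon>0$. A change of hierarchy is
necessary for this. We show in Proposition \ref{prop:lower} that, on the
hypercube with $n$ vertices, the bounds of \cite{FF} lose a factor
$\Omega(\log n)$ at all levels $d\le n^{1/8}/\sqrt{\log n}$.

\subsection{Overview of approach}

Inequality \eqref{eq:lsi} is equivalent to an infinite family of linear matrix
inequalities, one for each probability distribution on $\cX$. We select a small
subfamily that is nearly as strong. The distributions we use come from a random
recursive procedure. Given a reference distribution $\nu$, the procedure of
depth zero samples a point mass from $\nu$. The procedure of depth $k+1$ calls
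that of depth $k$ one or more times, using each output as the next reference.
In both cases the result is then smoothed by a chain that is reversible for
$\nu$.

For the analysis we run the procedure from an unknown extremal distribution
$\mu$, and replay the same samples from our current guess $\nu$. Smoothing
brings the first output close to $\mu$, while the repeated calls keep the
second output close to the first. A single inequality
(Proposition \ref{prop:tree}) controls both effects. It also bounds the
relative entropy between the law of the samples under $\mu$ and their law under
$\nu$. For fixed accuracy this relative entropy totals $O(\log n)$. The
algorithm, which does not know $\mu$, therefore draws good samples with inverse
polynomial probability.

\subsection{Related work}

The closest work is \cite{FF}. Gautier, Hein and Tudisco \cite{GHT} derive
lower bounds on $\alpha$ from matrix norms computed by a nonlinear power
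method. Raghavendra, Steurer and Tetali \cite{RST} approximate the related
spectral profile within a logarithmic factor. Hypercontractive norms of general
real matrices are hard to approximate \cite{BBHKSZ}. The odd cycles, treated in
\cite{FF} up to length $21$, have since been settled by Frank and Ivanisvili
\cite{FI}; see also Yao \cite{Yao}. We are not aware of a published
approximation scheme for $\alpha$ that runs in polynomial or quasi-polynomial
time.

Several of our ingredients have earlier sources. The reformulation of
\eqref{eq:lsi} through potentials, and the study of its extremizers, go back to
Gross \cite{Gross} and Rothaus \cite{Rothaus}. Our procedure is a
measure-valued martingale, in the spirit of the localization schemes of Chen
and Eldan \cite{CE}. Parts (ii) and (iii) of Lemma \ref{lem:smooth} are
resolvent versions of the entropy inequality of Hilder, Peletier, Sharma and
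Tse \cite[Theorem 1.5]{HPST}. Lemma \ref{lem:transport} adapts the heat flow
argument of Otto and Villani \cite{OV}. Guessing samples from an unknown
optimum at the leaves of a tree is the basis of the densest subgraph algorithm
of \cite{BCCFV}, and conditioning on samples is used for nonnegative tensors in
\cite{BKS}. We prove the versions of these tools that we need.

\subsection{Organization}

Section \ref{sec:background} collects facts about entropy and Dirichlet forms.
Section \ref{sec:approach} defines the hierarchy and proves
Theorem \ref{thm:intro}. Section \ref{sec:lower} gives the lower bound for the
sum-of-squares hierarchy, and Section \ref{sec:discussion} lists open
questions. Two auxiliary lemmas are proved in the appendices.

\section{Background}\label{sec:background}

Let $\cP$ be the set of probability distributions on $\cX$, viewed as row
vectors, and let $\cP_+$ consist of the strictly positive ones. We write
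$\ip\mu f=\sum_i\mu_if_i$. Products, quotients and functions of vectors are
taken entrywise.

\paragraph{Relative entropy}
Let $D(\mu\|\nu)=\ip\mu{\log(\mu/\nu)}$. Besides the chain rule, we use two
standard inequalities. For every $V\in\R^n$,
\begin{equation}\label{eq:gibbs}
D(\mu\|\nu)\ge\ip\mu V-\ip\nu{e^V}+1 .
\end{equation}
For probability measures $P,Q$ on a countable set and an event $A$, data
processing gives
\begin{equation}\label{eq:event}
P(A)\log(1/Q(A))\le D(P\|Q)+\log2 .
\end{equation}

\paragraph{Changing the stationary distribution}
For $i\ne j$ put $a_{ij}=(\pi_iK_{ij}+\pi_jK_{ji})/(2\sqrt{\pi_i\pi_j})$. Each
$\nu\in\cP_+$ defines an irreducible Markov generator, reversible for $\nu$:
\[
(L_\nu f)_i=\sum_{j\ne i}a_{ij}\sqrt{\nu_j/\nu_i}\,(f_j-f_i).
\]
Its Dirichlet form, evaluated at $\sqrt{\mu/\nu}$, is the Fisher information
\begin{equation}\label{eq:fisher}
I(\mu\|\nu)=\sum_{i<j}a_{ij}\sqrt{\nu_i\nu_j}
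\Bigl(\sqrt{\tfrac{\mu_i}{\nu_i}}-\sqrt{\tfrac{\mu_j}{\nu_j}}\Bigr)^2
=\sum_{i\ne j}a_{ij}\Bigl(\mu_i\sqrt{\tfrac{\nu_j}{\nu_i}}-\sqrt{\mu_i\mu_j}\Bigr).
\end{equation}
The Dirichlet form of $L_\pi$ is $\cE$. Since $\cE(|x|,|x|)\le\cE(x,x)$,
inequality \eqref{eq:lsi} says that $I(\mu\|\pi)\ge\alpha D(\mu\|\pi)$ on
$\cP$. The last expression in \eqref{eq:fisher} shows that, for $x>0$,
\begin{equation}\label{eq:tilt}
I(\mu\|\nu')=I(\mu\|\nu)+\ip\mu{(L_\nu x)/x}
\qquad\text{if }\nu'\propto x^2\nu .
\end{equation}
It also shows that $I(\cdot\|\nu)-I(\cdot\|\mu)$ is linear, as is
$D(\cdot\|\nu)-D(\cdot\|\mu)$. Hence a random $\mu'\in\cP$ with mean
$\mu\in\cP_+$ satisfies
\begin{equation}\label{eq:mix}
\E I(\mu'\|\nu)=I(\mu\|\nu)+\E I(\mu'\|\mu),\qquad
\E D(\mu'\|\nu)=D(\mu\|\nu)+\E D(\mu'\|\mu).
\end{equation}

\paragraph{The defect}
For $\gamma>0$ let
\[
F(\gamma)=\max_{\mu\in\cP}\ \bigl[D(\mu\|\pi)-\gamma I(\mu\|\pi)\bigr].
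\]
This function is nonnegative and nonincreasing, and it is positive exactly when
$\gamma<1/\alpha$. We call a maximizer \emph{$\gamma$-extremal}. Such a $\mu$
is strictly positive. Otherwise $\mu_i=0<\mu_j$ for some $a_{ij}>0$, and moving
a small mass $\xi$ to $i$ lowers $I$ by order $\sqrt\xi$ while changing $D$ by
order at most $\xi\log(1/\xi)$. By \eqref{eq:mix} with $\nu=\pi$,
\begin{equation}\label{eq:extremal}
\E D(\mu'\|\mu)\le\gamma\,\E I(\mu'\|\mu)
\qquad\text{if $\E\mu'=\mu$ is $\gamma$-extremal.}
\end{equation}
The following lower bound on the defect is proved in Appendix \ref{app:defect}.

\begin{lemma}\label{lem:defect}
For $0<\gamma<1/\alpha$ we have
$F(\gamma)\ge(1-\alpha\gamma)(\lambda/\alpha-2)$.
\end{lemma}

\section{Our approach}\label{sec:approach}

A \emph{potential} is a vector $V\in\R^n$ with $\ip\pi{e^V}\le1$. Each
potential gives a linear matrix inequality of order $n$ in the scalar variable
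$\gamma$:
\begin{equation}\label{eq:lmi}
\gamma\,\cE(x,x)\ge\sum_i\pi_iV_ix_i^2\qquad\forall\,x\in\R^n .
\end{equation}
Let $V^{\mathrm u}$ be the potential $V^{\mathrm u}_i=-\log(n\pi_i)$. For a
finite set $\cV$ of potentials, consider the semidefinite program
\begin{equation}\label{eq:sdp}
\boxed{\ \gamma(\cV)=\min\bigl\{\gamma\ge2/\lambda\ :\ \eqref{eq:lmi}
\text{ holds for all }V\in\cV\cup\{V^{\mathrm u}\}\bigr\}.\ }
\end{equation}
By \eqref{eq:gap} and \eqref{eq:gibbs} the value $1/\alpha$ is feasible, so
$\gamma(\cV)\le1/\alpha$ for every $\cV$. We say that $V$ \emph{refutes}
$\gamma$ if \eqref{eq:lmi} fails. In that case $\gamma(\cV)>\gamma$ whenever
$V\in\cV$. Our task is therefore to refute some $\gamma\ge(1-1/d)/\alpha$.

\subsection{Choice of potentials}\label{sec:choice}

Fix $\gamma>0$ and an integer $\ell\ge1$, and put
\[
p=\frac1\ell,\qquad\theta=1+p,\qquad q=\frac p\theta,\qquad
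\eta_k=\theta^{-k-1},\qquad
S_\nu=\Bigl(\Id-\frac{p\gamma}2L_\nu\Bigr)^{-1}.
\]
The resolvent $S_\nu$ is a stochastic matrix with positive entries, and
$\nu S_\nu=\nu$.

\paragraph{Trees}
A tree of depth $0$ is a state $i\in\cX$, called a leaf. A tree of depth $k+1$
is a nonempty finite sequence of trees of depth $k$. Each tree $T$ defines maps
$\widehat\Phi_T:\cP_+\to\cP$ and $\Phi_T:\cP_+\to\cP_+$ by
\[
\widehat\Phi_i(\nu)=\text{the point mass at }i,\qquad
\widehat\Phi_{(T_1,\dots,T_m)}=\Phi_{T_m}\circ\dots\circ\Phi_{T_1},\qquad
\Phi_T(\nu)=\widehat\Phi_T(\nu)\,S_\nu .
\]
For $\nu\in\cP_+$ we define a law $P_k^\nu$ on trees of depth $k$, starting
with $P_0^\nu=\nu$. To sample from $P_{k+1}^\nu$, first draw $m\ge1$ with
$\Pr(m\ge j)=q^{j-1}$. Then set $\nu^0=\nu$ and, for $j=1,\dots,m$, draw
$T_j\sim P_k^{\nu^{j-1}}$ and set $\nu^j=\Phi_{T_j}(\nu^{j-1})$. The result is
$(T_1,\dots,T_m)$. Note that $\E m=1/(1-q)=\theta$. By induction on $k$, a tree
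$T\sim P_k^\nu$ has $\theta^k$ leaves on average, and
\begin{equation}\label{eq:mart}
\E\,\widehat\Phi_T(\nu)=\E\,\Phi_T(\nu)=\nu .
\end{equation}

\paragraph{Runs}
A \emph{run} with parameters $(\gamma,\ell,k)$ starts from $V^0=0$ and performs
the following steps for $j=0,\dots,\ell-1$.
\begin{enumerate}
\item If $V^j$ refutes $\gamma$, output $V^j$ and stop.
\item Solve $(2\eta_k\Id-\gamma L_\pi-\diag V^j)\,x=\mathbf 1$, and set
$\nu^j=\pi x^2/\|x\|_\pi^2$.
\item Draw $T_j\sim P_k^{\nu^j}$, and set
$V^{j+1}=\log(\Phi_{T_j}(\nu^j)/\pi)$.
\end{enumerate}
When step 2 is reached, its matrix $B$ is self-adjoint on $L^2(\pi)$ with all
eigenvalues at least $2\eta_k$. The off-diagonal entries of $B$ are
nonpositive, so $B^{-1}=\int_0^\infty e^{-sB}\,ds$ is entrywise nonnegative.
Hence
\begin{equation}\label{eq:x}
x>0,\qquad\|x\|_\pi\le1/(2\eta_k).
\end{equation}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $d\ge2$,
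$M=\lceil Cd^8\log n\rceil$ and $\tilde\lambda\in[\lambda/2,\lambda]$, and put
$\Gamma=\{j/(\tilde\lambda M):j=1,\dots,M^2\}$. Suppose that
$\gamma(\emptyset)<(1-1/d)/\alpha$. Then there are $\gamma\in\Gamma$ with
$\gamma\ge(1-1/d)/\alpha$ and integers $\ell,k\le M$ such that, with
probability at least $n^{-Cd^6}$, the run with parameters $(\gamma,\ell,k)$
draws at most $M$ leaves in total and outputs a potential refuting $\gamma$.
\end{thm}

In the rest of this section we write $J=\gamma I$.

\subsection{One smoothing step}

We first compare two distributions that are smoothed by different generators.

\begin{lemma}\label{lem:smooth}
Let $\mu,\nu\in\cP_+$, and let $(\hat\mu,\hat\nu)$ be a random pair in
$\cP\times\cP$ with $\E\hat\mu=\mu$. Put $\mu'=\hat\mu S_\mu$ and
$\nu'=\hat\nu S_\nu$. Then
\begin{enumerate}[(i)]
\item $\E D(\mu'\|\mu)+2p\,\E J(\mu'\|\mu)\le\E D(\hat\mu\|\mu)$;
\item $\E D(\mu'\|\nu')\le\E D(\hat\mu\|\hat\nu)+\frac p2J(\mu\|\nu)$;
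\item $\E D(\mu'\|\nu')+p\,\E J(\mu'\|\nu')
\le\E D(\hat\mu\|\hat\nu)+pJ(\mu\|\nu)$;
\item $J(\rho\|\nu')\le J(\rho\|\nu)+1/p$ for all $\rho\in\cP$ and all values
of $\hat\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=p\gamma/2$, so that $\hat\mu=\mu'-t\mu'L_\mu$ and
$\hat\nu=\nu'-t\nu'L_\nu$. Put $r=\mu'/\nu'$. Applying \eqref{eq:gibbs} to
$(\hat\mu,\hat\nu)$ with $V=\log r$ gives
\begin{equation}\label{eq:euler}
D(\mu'\|\nu')\le D(\hat\mu\|\hat\nu)+t\Lambda,\qquad
\Lambda=\ip{\mu'}{L_\mu\log r}-\ip{\nu'}{L_\nu r}.
\end{equation}
For (i), use \eqref{eq:euler} with $\nu=\hat\nu=\mu$. Since
$(y-z)\log(y/z)\ge4(\sqrt y-\sqrt z)^2$, in this case
\[
\Lambda=-\sum_{i<j}a_{ij}\sqrt{\mu_i\mu_j}\,(r_i-r_j)\log(r_i/r_j)
\le-4I(\mu'\|\mu).
\]

In general, write $X_{ij}=\sqrt{\mu_j/\mu_i}$, $Y_{ij}=\sqrt{\nu_j/\nu_i}$ and
$z_{ij}=\sqrt{r_j/r_i}$. Then
\[
\Lambda=\sum_{i\ne j}a_{ij}\mu'_i
\bigl[X_{ij}\log z_{ij}^2-Y_{ij}(z_{ij}^2-1)\bigr].
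\]
Define the nonrandom numbers
\[
\varphi_{ij}=\max_{z>0}\bigl[X_{ij}\log z-Y_{ij}(z-1)\bigr]
=X_{ij}\log(X_{ij}/Y_{ij})-X_{ij}+Y_{ij}.
\]
We have $\E\mu'=\mu$, and $\mu_iX_{ij}\log(X_{ij}/Y_{ij})$ is antisymmetric in
$i,j$. Hence \eqref{eq:fisher} gives
\[
\E\sum_{i\ne j}a_{ij}\mu'_i\varphi_{ij}=I(\mu\|\nu).
\]
Thus $\E\Lambda\le I(\mu\|\nu)$, which proves (ii). Next,
$2\sqrt{\nu'_i\nu'_j}\le\nu'_iY_{ij}+\nu'_jY_{ji}$ implies
$2I(\mu'\|\nu')\le\sum_{i\ne j}a_{ij}\mu'_iY_{ij}(z_{ij}-1)^2$. Therefore
\[
\Lambda+2I(\mu'\|\nu')
\le2\sum_{i\ne j}a_{ij}\mu'_i\bigl[X_{ij}\log z_{ij}-Y_{ij}(z_{ij}-1)\bigr]
\le2\sum_{i\ne j}a_{ij}\mu'_i\varphi_{ij},
\]
which proves (iii).

For (iv), let $f=\nu'/\nu$. By reversibility, $f-tL_\nu f=\hat\nu/\nu\ge0$.
Using $\sqrt z-1\le(z-1)/2$, we get
$(L_\nu\sqrt f)/\sqrt f\le(L_\nu f)/(2f)\le1/(2t)$. Now apply \eqref{eq:tilt}.
\end{proof}

When $\mu$ is extremal, we can pass from the random distribution $\mu'$ back to
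$\mu$.

\begin{lemma}\label{lem:transport}
In the setting of Lemma \ref{lem:smooth}, suppose that $\mu$ is
$\gamma$-extremal. Then
\[
\E D(\mu\|\nu')\le\E D(\mu'\|\nu')+\frac5{p^2}\,\E D(\mu'\|\mu)
+p^2J(\mu\|\nu)+p .
\]
\end{lemma}

\begin{proof}
Let $\mu^s=\mu'e^{s\gamma L_\mu}$. Then $\E\mu^s=\mu$, and $\mu^s\to\mu$ as
$s\to\infty$. Put $\sigma_s=-\frac d{ds}D(\mu^s\|\mu)$ and
\[
m_{ij}=4\gamma a_{ij}\sqrt{\mu^s_i\mu^s_j},\qquad
y_{ij}=\frac12\log\frac{\mu^s_i\mu_j}{\mu^s_j\mu_i},\qquad
z_{ij}=\frac12\log\frac{\mu^s_j\nu'_i}{\mu^s_i\nu'_j}.
\]
Direct computation gives, with sums over $i<j$ and indices suppressed,
\begin{align*}
\tfrac d{ds}D(\mu^s\|\nu')&=\sum m\,z\sinh y,&
J(\mu^s\|\nu')&=\sum m\sinh^2(z/2),\\
\sigma_s&=\sum m\,y\sinh y,&
J(\mu^s\|\mu)&=\sum m\sinh^2(y/2)\le\sigma_s/4 .
\end{align*}
Let $h(s)=\E D(\mu^s\|\mu)=\int_s^\infty\E\sigma_u\,du$. By
\eqref{eq:extremal}, $\E\sigma_s\ge4h(s)$, so $h(s)\le e^{-4s}h(0)$.
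Integration by parts then gives $\int_0^\infty e^{2s}\,\E\sigma_s\,ds\le2h(0)$.
Also, Lemma \ref{lem:smooth}(iv) and \eqref{eq:mix} give
\[
\E J(\mu^s\|\nu')\le J(\mu\|\nu)+1/p+\E\sigma_s/4 .
\]

For $0<\xi\le2$ and real $y,z$ we have
\[
z\sinh y\le\xi\sinh^2(z/2)+(4/\xi)\,y\sinh y .
\]
This is clear if $|z|\le4|y|/\xi$. Otherwise convexity gives
$\sinh|y|\le\frac\xi2\sinh(|z|/2)$, and we use $|z|\le2\sinh(|z|/2)$. Taking
$\xi=2p^2e^{-2s}$ yields
\[
\tfrac d{ds}D(\mu^s\|\nu')\le2p^2e^{-2s}J(\mu^s\|\nu')+2p^{-2}e^{2s}\sigma_s .
\]
Integrate over $s\ge0$ and take expectations. The right side contributes at
most $p^2J(\mu\|\nu)+p+(p^2/2+4/p^2)\,h(0)$, and $p\le1$.
\end{proof}

\subsection{An entropy inequality for trees}

The next proposition is the main step. In it, the tree is sampled from the
extremal distribution $\mu$ but is applied to $\nu$. The parameters $b$ and
$k_0$ let us use the defect at $\gamma/b$ on the $k_0$ levels nearest the
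leaves. This freedom will remove factors of $\log\log n$ from the exponent of
the running time.

\begin{prop}\label{prop:tree}
Let $\mu$ be $\gamma$-extremal, $\nu\in\cP_+$ and $T\sim P_k^\mu$. For any
$b\ge1$ and any integer $0\le k_0\le k$,
\[
\E D(\mu\|\Phi_T(\nu))+\eta_kD(P_k^\mu\|P_k^\nu)
\le(1+p+p^2)J(\mu\|\nu)+\eta_kD(\mu\|\nu)+p+\delta,
\]
where
\begin{equation}\label{eq:delta}
\delta=\frac5{p^2}\cdot
\frac{\log n+2b\,g_b^{k_0}F(\gamma/b)}{g_b^{k_0}\,g_1^{k+1-k_0}},
\qquad g_b=\frac{1+2pb}{1+p}.
\end{equation}
\end{prop}

\begin{proof}
\emph{Notation.}
Let $b_r=b$ for $r<k_0$ and $b_r=1$ for $r\ge k_0$. Define an increasing
sequence by $\kappa_{r+1}=g_{b_r}\kappa_r$, normalized so that
$\kappa_{k+1}=5/p^2$. Then $\delta=\kappa_0\log n+2b\kappa_{k_0}F(\gamma/b)$.
Put $\delta_r=\kappa_0\log n$ for $r\le k_0$, and $\delta_r=\delta$ for
$r>k_0$. Let $U_0=0$ and
\begin{align*}
\Delta_r(\rho)&=J(\rho\|\pi)-b_rD(\rho\|\pi)+b_rF(\gamma/b_r),\\
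U_{r+1}(\rho,\nu)&=(1-\eta_r)J(\rho\|\nu)+2\kappa_r\Delta_r(\rho).
\end{align*}
These functions are nonnegative by the definition of $F$. They satisfy
\begin{equation}\label{eq:U}
\delta_r+U_r(\rho,\nu)+pJ(\rho\|\nu)+2p\kappa_r\Delta_r(\rho)
\le\delta_{r+1}+\theta U_{r+1}(\rho,\nu).
\end{equation}
Indeed, $J(\rho\|\nu)$ has coefficient $\theta-\theta^{-r}$ on both sides. The
case $r=0$ is then clear. For $r\ge1$ it remains to check that
$2\kappa_{r-1}\Delta_{r-1}\le2\kappa_r\Delta_r+\delta_{r+1}-\delta_r$. This
holds because $\Delta_{r-1}=\Delta_r$ unless $r=k_0$, and in that case
$\Delta_{r-1}\le\Delta_r+bF(\gamma/b)$.

\emph{The induction.}
For arbitrary $\rho,\nu\in\cP_+$ and $T\sim P_r^\rho$, let $\hat\rho,\hat\nu$
be the images of $\rho,\nu$ under $\widehat\Phi_T$, and let $\rho',\nu'$ be
their images under $\Phi_T$. Write $N_r(\rho,\nu)=D(P_r^\rho\|P_r^\nu)$. We
prove by induction on $r$ that, for all $\rho,\nu\in\cP_+$,
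\begin{equation}\label{eq:A}
(1+\eta_r)\E D(\hat\rho\|\hat\nu)+\eta_rN_r(\rho,\nu)
+\kappa_r\E D(\hat\rho\|\rho)
\le\delta_r+\eta_rD(\rho\|\nu)+U_r(\rho,\nu).
\end{equation}
For $r=0$ we have $\hat\rho=\hat\nu$ and $N_0(\rho,\nu)=D(\rho\|\nu)$.
Moreover $\E D(\hat\rho\|\rho)$ is the Shannon entropy of $\rho$, which is at
most $\log n$. So \eqref{eq:A} holds.

\emph{Smoothing.}
Assume \eqref{eq:A} at depth $r$. By \eqref{eq:mart}, Lemma \ref{lem:smooth}
applies with $\rho$ in place of $\mu$. Adding $2\eta_r$ times part (ii) to
$1-\eta_r$ times part (iii) gives
\[
(1+\eta_r)\E D(\rho'\|\nu')+p(1-\eta_r)\E J(\rho'\|\nu')
\le(1+\eta_r)\E D(\hat\rho\|\hat\nu)+pJ(\rho\|\nu).
\]
By \eqref{eq:mix},
$\E J(\rho'\|\rho)=b_r\E D(\rho'\|\rho)+\E\Delta_r(\rho')-\Delta_r(\rho)$. So
part (i) becomes
\[
(1+2pb_r)\E D(\rho'\|\rho)+2p\,\E\Delta_r(\rho')
\le\E D(\hat\rho\|\rho)+2p\Delta_r(\rho).
\]
Combining these two inequalities with \eqref{eq:A} and \eqref{eq:U}, we obtain
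\begin{multline}\label{eq:B}
(1+\eta_r)\E D(\rho'\|\nu')+\eta_rN_r(\rho,\nu)
+\theta\kappa_{r+1}\E D(\rho'\|\rho)+p\,\E U_{r+1}(\rho',\nu')\\
\le\delta_{r+1}+\eta_rD(\rho\|\nu)+\theta U_{r+1}(\rho,\nu).
\end{multline}

\emph{Branching.}
Start from $(\rho^0,\nu^0)=(\rho,\nu)$. For every $j\ge1$, draw
$T_j\sim P_r^{\rho^{j-1}}$ and apply $\Phi_{T_j}$ to both coordinates to get
$(\rho^j,\nu^j)$. Put
\[
e_j=\E D(\rho^j\|\nu^j),\quad c_j=\E N_r(\rho^{j-1},\nu^{j-1}),\quad
h_j=\E D(\rho^j\|\rho^{j-1}),\quad u_j=\E U_{r+1}(\rho^j,\nu^j).
\]
By \eqref{eq:B},
\[
(1+\eta_r)e_j+\eta_rc_j+\theta\kappa_{r+1}h_j+pu_j
\le\delta_{r+1}+\eta_re_{j-1}+\theta u_{j-1}.
\]
In particular, all these nonnegative numbers are finite. Multiply by
$q^{j-1}/\theta=(1-q)q^{j-1}$, sum over $1\le j\le j_0$, and let
$j_0\to\infty$. The terms $q^ju_j$ telescope, and the last one can be dropped.
Since $(1-q)\eta_r=\eta_{r+1}$, we get
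\[
(1+\eta_{r+1})\sum_{j\ge1}(1-q)q^{j-1}e_j+\eta_{r+1}\sum_{j\ge1}q^{j-1}c_j
+\kappa_{r+1}\sum_{j\ge1}q^{j-1}h_j\le\delta_{r+1}+\eta_{r+1}e_0+u_0 .
\]
A sample from $P_{r+1}^\rho$ is $(T_1,\dots,T_m)$, where $m$ is independent of
the $T_j$ and has the same law as under $P_{r+1}^\nu$. Thus the first sum is
$\E D(\rho^m\|\nu^m)$. The second is $N_{r+1}(\rho,\nu)$, by the chain rule.
The third is $\E D(\rho^m\|\rho)$, by \eqref{eq:mix} and \eqref{eq:mart}. This
proves \eqref{eq:A} at depth $r+1$.

\emph{Conclusion.}
Apply \eqref{eq:B} with $r=k$ and $\rho=\mu$. Since $b_k=1$ and $\mu$ is
$\gamma$-extremal, $\Delta_k(\mu)=0$. Hence
\[
\E D(\mu'\|\nu')+\frac5{p^2}\E D(\mu'\|\mu)+\eta_kN_k(\mu,\nu)
\le\delta+\eta_kD(\mu\|\nu)+\theta J(\mu\|\nu).
\]
Lemma \ref{lem:transport} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:intro}}\label{sec:proof}

The choice of parameters is an elementary calculation, carried out in
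Appendix \ref{app:param}.

\begin{lemma}\label{lem:param}
Under the hypotheses of Theorem \ref{thm:main}, with $C$ large enough, there
are $\gamma\in\Gamma$ with $1-1/d\le\alpha\gamma<1$, a number $b\ge1$, and
integers $\ell\ge11$ and $k\ge k_0\ge0$ with the following property. Let $\mu$
be $\gamma$-extremal, $R=D(\mu\|\pi)$ and $F=F(\gamma)$, and let $\delta$ be
given by \eqref{eq:delta}. Then
\[
\max\{p,\ \delta,\ \eta_kR\}\le F/8,\qquad24R\le\ell F,\qquad
R/\eta_k=O(d^6\log n),\qquad\max\{k,\ 4\ell\theta^k\}\le M .
\]
The implied constant does not depend on $C$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the parameters of Lemma \ref{lem:param}, and write $\eta=\eta_k$ and
$\omega=1+p+p^2$. To allow for rounding later, we assume about step 3 only that
$V^{j+1}$ is a potential, determined by the trees drawn so far, with
\begin{equation}\label{eq:round}
V^{j+1}\ge\log(\Phi_{T_j}(\nu^j)/\pi)-p .
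\end{equation}
We measure progress by $G_j=R-\ip\mu{V^j}$. Then $G_0=R$, and $G_j\ge0$ by
\eqref{eq:gibbs}.

In step 2 we have $\gamma(L_\pi x)/x=2\eta-V^j-1/x$. By \eqref{eq:x},
\[
1/x\ge2\eta\sqrt{\pi/\nu^j}\ge2\eta+\eta\log(\pi/\nu^j).
\]
Since $J(\mu\|\pi)=R-F$, identity \eqref{eq:tilt} gives
\begin{equation}\label{eq:root}
J(\mu\|\nu^j)+\eta D(\mu\|\nu^j)\le G_j-F+\eta R .
\end{equation}

Let $Q$ be the law of the sequence of trees drawn in the run. Let $P$ be the
corresponding law when each $T_j$ is drawn from $P_k^\mu$ instead of
$P_k^{\nu^j}$. Expectations below refer to $P$. Let $A_j$ be the event that
$T_j$ is drawn, that is, none of $V^0,\dots,V^j$ refutes $\gamma$. On $A_j$ put
$H_j=D(P_k^\mu\|P_k^{\nu^j})$. On this event, Proposition \ref{prop:tree},
\eqref{eq:round} and \eqref{eq:root} give
\[
\E[G_{j+1}\mid T_0,\dots,T_{j-1}]+\eta H_j
\le\omega(G_j-F+\eta R)+2p+\delta\le\omega(G_j-F/2).
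\]
Multiply by $\omega^{-j-1}1_{A_j}$, take expectations, and sum over $j<\ell$.
The events $A_j$ decrease, $G_j\ge0$, and $\omega^\ell\le e^{1+p}\le3$. Hence
\[
\eta\sum_{j<\ell}\E[H_j1_{A_j}]+\frac{\ell F}2\,P(A_{\ell-1})\le3R .
\]
The sum equals $D(P\|Q)$ by the chain rule, so $D(P\|Q)\le3R/\eta$. The event
$A_{\ell-1}$ is that the run has no output, and its probability under $P$ is at
most $6R/(\ell F)\le1/4$.

The expected number of leaves under $P$ is at most $\ell\theta^k\le M/4$. By
Markov's inequality, the event $A$ in the theorem therefore has $P(A)\ge1/2$.
Now \eqref{eq:event} gives $Q(A)\ge\frac14e^{-6R/\eta}$, which is at least
$n^{-Cd^6}$ for large $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intro}]
We set $\alpha_d=(1-1/d)/\gamma(\cV)$. As $\gamma(\cV)\le1/\alpha$, it suffices
to choose $\cV$ so that $\gamma(\cV)\ge(1-1/d)/\alpha$. If $\gamma(\emptyset)$
already satisfies this bound, any $\cV$ will do. Otherwise
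Theorem \ref{thm:main} applies.

For (i), consider the $O(M^4)$ triples $(\gamma,\ell,k)$ with $\gamma\in\Gamma$
and $\ell,k\le M$. Perform $\lceil n^{Cd^6+1}\rceil$ independent runs for each
triple, abandoning a run when it exceeds $M$ leaves. Let $\cV$ be the set of
outputs. Then $|\cV|\le n^{O(d^6)}$, and the probability of failure is at most
$e^{-n}$.

For (ii), execute the run for every triple and every sequence of trees of depth
$k$ with at most $M$ leaves in total. Such a sequence is determined by its list
of leaves together with, for each two consecutive leaves, the height of their
lowest common ancestor or the fact that they have none. So there are at most
$\sum_{m\le M}(n(k+1))^m\le n^{O(d^9\log n)}$ sequences. By
Theorem \ref{thm:main}, one of these runs refutes a number
$\gamma\ge(1-1/d)/\alpha$.

The claim about running time is proved in the next subsection.
\end{proof}

\subsection{Finite precision}\label{sec:bits}

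Suppose that $K$ is rational. In this subsection, ``polynomial'' means
polynomial in $d$ and the bit length of $K$. The vector $\pi$ and the matrix
$L_\pi$ are rational. The condition $\gamma\ge2/\lambda$ is the rational matrix
inequality $\gamma\cE\succeq2\Var_\pi$. So bisection with exact tests for
positive semidefiniteness finds a rational $\tilde\lambda$. For rational
potentials it also finds $\gamma(\cV)$ to the required accuracy, starting from
the bounds \eqref{eq:gap}.

In step 3, let $f=\Phi_{T_j}(\nu^j)/\pi$ and $W=\log\frac{f+p/2}{1+p/2}$. From
an approximation of $W$ within $p/8$, we choose $V^{j+1}$ with entries in
$\frac p4\mathbb Z$ such that $W-p/2\le V^{j+1}\le W$. This is a potential of
polynomial bit length, and it satisfies \eqref{eq:round}. Steps 1 and 2 can
then be done exactly.

It remains to evaluate and sample the trees, which have $O(M^2)$ nodes in any
one run. Computing $\hat\nu S_\nu=\nu y$ amounts to solving a system
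\[
\Bigl(s_i+\sum_{j\ne i}c_{ij}\Bigr)y_i-\sum_{j\ne i}c_{ij}y_j=r_i,
\]
with $s=\nu$, $r=\hat\nu$ and $c_{ij}=\frac{p\gamma}2a_{ij}\sqrt{\nu_i\nu_j}$.
As in \cite{GTH}, this can be done without subtraction. Eliminating the index
$m$, with pivot $w=s_m+\sum_{j\ne m}c_{mj}$, leaves a system of the same form
in which $c_{ij}$, $s_i$ and $r_i$ have increased by $c_{im}c_{mj}/w$,
$c_{im}s_m/w$ and $c_{im}r_m/w$.

Thus $f$ and all sampling probabilities are obtained by polynomially many
additions, multiplications, divisions and square roots of nonnegative numbers.
Apart from its own rounding, each operation at most doubles the largest error
in the logarithm of a nonzero number. It also at most doubles the largest
absolute value of such a logarithm, up to an additive $\log2$. Floating-point
numbers with polynomially many bits of mantissa and exponent therefore give $W$
to the required accuracy. They also let us sample a run within total variation
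distance $\frac12n^{-Cd^6}$ of its exact law. Doubling the number of runs
compensates for this error, and completes the proof of Theorem \ref{thm:intro}.

\section{A lower bound for the sum-of-squares hierarchy}\label{sec:lower}

We denote by $\alpha^{\mathrm{sos}}_{d,m}$ the bound of \cite{FF} at level $d$
and Pad\'e order $m$. Its reciprocal is the least $\gamma$ for which there are
polynomials $p_1,\dots,p_n$ of degree at most $2d$ satisfying certain
sum-of-squares constraints. We use only that these constraints imply
\begin{equation}\label{eq:ff}
p_i(t)\ge t^2\log t^2\ \text{ on }[0,\pi_i^{-1/2}],\qquad
\sum_i\pi_ip_i(x_i)\le\gamma\cE(x,x)\ \text{ for }x\ge0,\ \|x\|_\pi=1 .
\end{equation}

\begin{prop}\label{prop:lower}
If $\pi$ is uniform and $n\ge8$, then for all $d$ and $m$,
\[
\alpha^{\mathrm{sos}}_{d,m}\le\frac{2\lambda+64\,d^2n^{-1/4}}{\log n-2}.
\]
\end{prop}

\begin{proof}
Taking $x=\mathbf 1$ in \eqref{eq:ff} forces $p_i(1)=0$, and hence $p_i'(1)=2$.
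So $p_i(t)=t^2-1+(t-1)^2f_i(t)$ for a polynomial $f_i$. The first condition in
\eqref{eq:ff} gives $f_i\ge0$ on $[0,\sqrt n]$ and
$f_i(n^{1/4})\ge\frac12\log n-1$. The second becomes
\begin{equation}\label{eq:fi}
\frac1n\sum_i(x_i-1)^2f_i(x_i)\le\gamma\cE(x,x).
\end{equation}
For $1<t\le\sqrt n$, take $x_i=t$ and all other entries equal to
$s=\sqrt{(n-t^2)/(n-1)}$. Then $1-s\le1-s^2\le t-1$, so
$\cE(x,x)\le(t-s)^2/n\le4(t-1)^2/n$. Thus $0\le f_i\le4\gamma$ on
$[1,\sqrt n]$. Markov's inequality for derivatives of polynomials gives
$|f_i'|\le(2d)^2\cdot4\gamma/(\sqrt n-1)\le32d^2\gamma/\sqrt n$ on this
interval. Hence
\[
f_i(1)\ge\tfrac12\log n-1-32\,d^2\gamma\,n^{-1/4}\qquad\text{for all }i .
\]
On the other hand, expanding \eqref{eq:fi} to second order at $x=\mathbf 1$,
along an eigenvector of $-L_\pi$ with eigenvalue $\lambda$, gives
$\min_if_i(1)\le\gamma\lambda$. Combining the two bounds proves the claim.
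\end{proof}

The simple random walk on the hypercube with $n$ vertices has
$\alpha=\lambda/2=1/\log_2n$ \cite{DSC}. For this chain,
Proposition \ref{prop:lower} gives
$\alpha^{\mathrm{sos}}_{d,m}=O(\alpha/\log n)$ whenever
$d\le n^{1/8}/\sqrt{\log n}$.

\section{Discussion}\label{sec:discussion}

We have shown that, for any fixed relative accuracy, polynomially many linear
matrix inequalities determine the logarithmic Sobolev constant, and that they
can be found by sampling. The exponents have not been optimized, and the
algorithm is not practical as it stands.

\paragraph{Further work}
\begin{itemize}
\item In Theorem \ref{thm:intro}(i), the inequality
$\alpha_d\ge(1-1/d)\alpha$ always holds, but $\alpha_d\le\alpha$ holds only
with high probability. We do not know whether the size in part (ii) can be made
polynomial.
\item Our scheme is not fully polynomial. We do not know whether a running time
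polynomial in both $n$ and $d$ is possible.
\end{itemize}

\appendix

\section{Proof of Lemma \ref{lem:defect} on the defect}\label{app:defect}

Fix $\gamma<\gamma'<1/\alpha$ and a $\gamma'$-extremal $\mu=\pi x^2$, with
$x>0$. Put $E=\gamma'\cE(x,x)=D(\mu\|\pi)-F(\gamma')$. Since $F(\gamma')>0$, we
have $\mu\ne\pi$ and $E>0$.

Let $f=\log x^2-D(\mu\|\pi)$, so that $\ip\mu f=0$. Apply \eqref{eq:extremal}
to $\mu'=\mu(1\pm\xi f)$, with a uniformly random sign, and let $\xi\to0$. This
gives
\[
\ip\mu{f^2}\le2\gamma'\sum_{i<j}a_{ij}\sqrt{\pi_i\pi_j}\;
x_ix_j\log^2(x_i/x_j)\le2E,
\]
because $x_ix_j\log^2(x_i/x_j)\le(x_i-x_j)^2$. The Lagrange condition at $x$ is
$-\gamma'L_\pi x=x(f+c)$ for a constant $c$, and pairing with $x$ shows that
$c=E$. By the spectral theorem, $\|L_\pi x\|_\pi^2\ge\lambda\cE(x,x)$. Hence
\[
\gamma'\lambda E\le\|\gamma'L_\pi x\|_\pi^2=\ip\mu{f^2}+E^2\le2E+E^2,
\]
and so $E\ge\gamma'\lambda-2$. Testing the definition of $F(\gamma)$ at $\mu$
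gives $F(\gamma)\ge(1-\gamma/\gamma')E$. Now let $\gamma'\uparrow1/\alpha$.
\qed

\section{Proof of Lemma \ref{lem:param} on the parameters}\label{app:param}

\paragraph{The range of the defect}
Put $\epsilon=1/(4d)$ and
$\mathcal I=[(1-4\epsilon)/\alpha,\,(1-\epsilon)/\alpha]$. The hypothesis
$\gamma(\emptyset)<(1-4\epsilon)/\alpha$ has two consequences. First,
$\lambda/\alpha-2\ge8\epsilon$. Second, for $\gamma\in\mathcal I$ and
$\rho\in\cP$,
\[
D(\rho\|\pi)\le\log n+\ip\rho{V^{\mathrm u}}\le\log n+\gamma I(\rho\|\pi).
\]
Together with Lemma \ref{lem:defect}, these give
\[
8\epsilon^2\le F(\gamma)\le\log n\quad(\gamma\in\mathcal I),\qquad
\lambda/\alpha\le2+d\log n .
\]
So the function
\[
v(\gamma)=1+\epsilon\log\frac{\log n}{F(\gamma)}
\]
satisfies $v(\gamma)\ge1$ and $v(\gamma)^3=O(\log n)$ on $\mathcal I$. For
large $C$, the grid $\alpha\Gamma$ extends beyond $1$, and its spacing is at
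most $1/M\le\frac12\epsilon^2v(\gamma)^{-3/2}$ for all $\gamma\in\mathcal I$.

\paragraph{Choice of $\gamma$}
Let $\gamma$ maximize $\alpha\gamma+\epsilon v(\gamma)^{-1/2}$ over
$\Gamma\cap\mathcal I$, and write $v=v(\gamma)$. Some point of
$\Gamma\cap\mathcal I$ is at least $(1-2\epsilon)/\alpha$, so
$\alpha\gamma\ge1-3\epsilon$. For each $y\in[\epsilon/v,1]$ there is therefore
a point $\gamma_y\in\Gamma\cap\mathcal I$ with
\[
\tfrac12\epsilon y\,v^{-1/2}\le\alpha(\gamma-\gamma_y)\le\epsilon y\,v^{-1/2}.
\]
By maximality, $v(\gamma_y)\ge v/(1+y)^2$.

\paragraph{Choice of $\ell$}
Take $y=\epsilon/v$. Then $v(\gamma_y)\ge v-2\epsilon$, which means that
$F(\gamma_y)\le e^2F$. Testing $F(\gamma_y)$ at $\mu$ gives
\[
F(\gamma_y)\ge F+(1-\gamma_y/\gamma)(R-F)
\ge F+\tfrac12\epsilon^2v^{-3/2}(R-F).
\]
Hence $R\le14v^{3/2}\epsilon^{-2}F$. We set
$\ell=\lceil336\,v^{3/2}\epsilon^{-2}\rceil$. Then $24R\le\ell F$ and
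$p\le\epsilon^2\le F/8$.

\paragraph{Choice of $b$ and $k_0$}
Take $y=1$ and $b=\gamma/\gamma_1$, so that
$1+\epsilon/(2\sqrt v)\le b\le2$. Put
\[
u=\log\frac{\log n}F,\qquad u_1=\log\frac{\log n}{F(\gamma_1)},\qquad
k_0=\lfloor\ell u_1/3\rfloor,\qquad s=pk_0(b-1).
\]
We have $0\le u_1\le u\le v/\epsilon\le\ell$ and $\epsilon u_1\ge v/4-1$. It
follows that
\begin{equation}\label{eq:s}
\sqrt v/24-1\le s\le u/3 .
\end{equation}
Since $g_b\le e^{3p}$, we have $g_b^{k_0}F(\gamma/b)\le\log n$. Also
$g_b/g_1=1+2p(b-1)/(1+2p)\ge e^{p(b-1)}$. So \eqref{eq:delta} gives
\[
\delta\le25\,\ell^2e^{-s}g_1^{-k-1}\log n=\frac F8\,Z\,g_1^{-k-1},
\qquad\text{where }Z=200\,\ell^2e^{u-s}.
\]

\paragraph{Choice of $k$}
Let $k$ be the least integer with $g_1^{k+1}\ge Z$, so that $\delta\le F/8$. We
have $e^{p/2}\le g_1\le e^p$. Thus $g_1^{k_0}\le e^{u/3}<Z$, which gives
$k\ge k_0$. Also $g_1^{k+1}\le2Z$, so $k+1\le2\ell\log(2Z)=O(\ell^2)$. As
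$1\le\theta/g_1\le e^{p^2}$, we conclude that
\[
Z\le1/\eta_k=\theta^{k+1}=O(Z).
\]
In particular $\eta_kR\le\ell F/Z\le F/8$. By \eqref{eq:s},
\[
\ell FZ=200\,\ell^3e^{-s}\log n
=O\bigl(d^6v^{9/2}e^{-\sqrt v/24}\log n\bigr)=O(d^6\log n).
\]
Hence $R/\eta_k=O(d^6\log n)$. Since $F\ge8\epsilon^2$, we also have
$\ell\theta^k=O(d^8\log n)$. Finally $k=O(\ell^2)=O(d^4\log n)$. None of these
implied constants depends on $C$, so $\max\{k,4\ell\theta^k\}\le M$ when $C$ is
large enough. \qed

\end{document}
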